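# Lucky Breakdown of Mehrotra's Corrector for Linear Programs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jarre and Wechs search the span of repeated Mehrotra correctors by a small linear subprogram and compare this process to GMRES. This article determines what happens when the correctors run out of new directions. We work in exact arithmetic at a strictly feasible primal-dual point, and assume that the point is central or that no centering term is used. Degeneracy is allowed.

If, after $d$ back solves, no corrector formed from the span leaves the span, then the subprogram solves the linear program exactly. The main result is that the span of the right-hand sides then consists of the potential differences, weighted by a positive flow, in an acyclic network with $d+1$ nodes. The arcs are the variables of the program, which need not have any network structure itself. Conversely, every such network occurs once its arcs are doubled.

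Consequently the subprogram has at most $d(d+1)$ different sign constraints, and this bound is attained. At a central point, $d$ never exceeds the dimension left by colour refinement or by Jordan-algebraic reduction. There are arbitrarily large programs with $d=2$ in which these methods merge no variables.

**AMS subject classification:** 90C05, 90C51, 05B35.

**Key words.** Linear program, Mehrotra corrector, subspace search, dimension reduction, graphic matroid.

## 1. Introduction

We study the space spanned by repeated Mehrotra correctors [9] that share one factorization. Jarre and Wechs [7] optimize over this space by a linear subprogram. They observe that the subprogram solves the original problem when the directions fill the whole space, and they point to the analogy with GMRES [16].

For GMRES more is known. The generation of directions breaks down when the Krylov space becomes invariant, and this breakdown is "lucky": the solution is then exact. The dimension at which it happens, the grade, is explained by the spectral structure of the matrix. We ask for the counterpart. *Is a breakdown of the corrector lucky, and in which spaces can it occur?*

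We consider strictly feasible points, which must be central if a centering term is used. Theorem 1 shows that a breakdown is lucky, provided it is tested on the whole span and not just on the last direction. Theorems 2 and 3 answer the second question. One expects an early breakdown when the program has symmetries, and symmetries lead to partitions of the variables. In general, the variables are instead the arcs of a network, and partitions are the special case of a path with parallel arcs. Up to a doubling of arcs, every acyclic network carrying a positive flow from one source to one sink occurs.

Repeated correctors are studied in [2], Krylov directions for a linearized corrector equation in [10], and weighted correctors in [3]. In [8] one matrix inversion and a fixed point iteration yield a long step along the central path. These papers concern approximate progress. To our knowledge, the final space of the nonlinear corrector has not been described.

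The closest exact results reduce a linear program by orbits [1], by colour refinement [5], or by Jordan subalgebras [13]. At a central point the corrector reduces at least as far as all three (Proposition 1), and the gain can be arbitrarily large (Theorem 3). Matroids attached to the constraint data are known to govern the degree of the central curve [4]. The matroid used here is a different one.

### 1.1 Notation

We write $X=\operatorname{diag}(x)$, and likewise $S$, $\Delta X$, $\Delta S$. The all-ones vector is $e$, and inequalities between vectors hold componentwise. A *relation* of a family $\phi_1,\dots,\phi_p$ of vectors is a coefficient vector $\kappa$ with $\sum_i\kappa_i\phi_i=0$. The sign # ends a proof.

### 1.2 Problem formulation and weighted centers

Let $A$ be a real $m\times n$ matrix of rank $m$ with null space $N$. The primal and dual programs are

$$\min\{\,c^Tx \mid Ax=b,\ x\ge0\,\},\qquad \max\{\,b^Ty \mid A^Ty+s=c,\ s\ge0\,\}. \tag{1}$$

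We suppress $y$ and write the dual equations as $s\in c+N^\perp$. A pair $(x,s)$ satisfying the equations and $x,s>0$ is *strictly feasible*. Throughout, such a pair is given, and

$$h:=Xs .$$

The pair is *central* if $h$ is a multiple of $e$.

Two standard facts are used, see e.g. [15]. First, for each $w>0$ there is exactly one strictly feasible pair $(x^w,s^w)$ with $X^ws^w=w$, and it depends continuously on $w$. Second, (1) has an optimal pair $(x^*,s^*)$ that is strictly complementary, i.e. $x^*+s^*>0$.

## 2. A Subspace Method Based on the Corrector

For a *residual* $r\in\mathbb R^n$, one back solve yields the solution $\Delta x(r),\Delta s(r)$ of

$$\Delta x\in N,\qquad \Delta s\in N^\perp,\qquad S\Delta x+X\Delta s=r. \tag{2}$$

This is a linear bijection between $\mathbb R^n$ and $N\times N^\perp$. Put $Q(r):=\Delta X(r)\Delta s(r)$. The complementarity products after a full step are

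$$F(r):=(X+\Delta X(r))(s+\Delta s(r))=h+r+Q(r),\qquad\text{where } e^TQ(r)=0. \tag{3}$$

The iterated corrector of [7, (24)] is

$$r^{(1)}=-h,\qquad r^{(j+1)}=\mu e-h-Q(r^{(j)}). \tag{4}$$

We assume that $\mu=0$ or that $(x,s)$ is central, so that $\mu e$ is a multiple of $h$.

For a subspace $K$ of residuals, consider the subprogram

$$\max\{\,t \mid r\in K,\ \ x+\Delta x(r)\ge0,\ \ s+\Delta s(r)\ge0,\ \ e^Tr\le -t\,x^Ts\,\}. \tag{5}$$

This is [7, (28)] without the equation that serves to reduce infeasibility. The new duality gap is $x^Ts+e^Tr\ge0$. Hence $t\le1$, and $t=1$ means that the step solves (1).

In [7] the next corrector is formed from a combination of the earlier directions. We leave the choice of this combination open.

**Algorithm 1**

INPUT: *A strictly feasible pair* $(x,s)$. *Set* $r^{(1)}=-h$.

*For* $j=1,2,\dots$ *do:*

1) *Solve* (2) *for* $r^{(j)}$, *and let* $K_j$ *be the span of* $r^{(1)},\dots,r^{(j)}$.
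2) *Find* $r\in K_j$ *with* $Q(r)\notin K_j$. *If there is none (breakdown), solve* (5) *for* $K_j$ *and stop.*
3) *Set* $r^{(j+1)}=\mu e-h-Q(r)$.

**Comments**

Step 2) needs no back solve, since the stored directions can be combined. As $Q$ is quadratic, it suffices to try $r=r^{(k)}+r^{(l)}$ for $k\le l\le j$. With probability one, a single $r$ drawn from a density on $K_j$ also suffices.

It is not enough to test the last residual. Let $\mu=0$ and

$$A=(4,\ \tfrac12,\ 1),\qquad b=42,\qquad c=s=e,\qquad x=(1,\ 48,\ 14)^T .$$

Then $\Delta s(r^{(1)})=-A^T$ and $\Delta x(r^{(1)})=(3,-24,0)^T$, so (4) gives $r^{(2)}=(11,-60,-14)^T$. Since $Ar^{(2)}=0$, we have $\Delta s(r^{(2)})=0$ and $r^{(3)}=r^{(1)}$. Thus (4) has period two. The unique optimal pair belongs to the residual $(8.5,-54,-17.5)^T$, which is not in the span of $r^{(1)}$ and $r^{(2)}$.

## 3. Breakdown of the Corrector

In this section we show that Algorithm 1 solves (1), and we compare it with the reduction by symmetry.

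### 3.1 Invariant subspaces

A subspace $K$ is *invariant* at $(x,s)$ if $h\in K$ and $Q(K)\subseteq K$. The intersection $\mathcal K$ of all invariant subspaces is invariant. We call it the *corrector space*, and we call

$$d:=\dim\mathcal K$$

the *grade*. By induction, $K_j\subseteq\mathcal K$ and $\dim K_j=j$. Algorithm 1 stops exactly when $K_j$ is invariant. Whatever choices are made in Step 2), it therefore stops after $d$ back solves with $K_d=\mathcal K$.

The following criterion holds over $\mathbb R$ and, with the same definitions, over $\mathbb C$.

**Lemma 1** *Let $U$ and $T$ be subspaces with $F(U)\subseteq T$ and $\dim U\ge\dim T$. Then $U=T$, and $T$ is invariant.*

**Proof:** For $r\in U$ the vector $h+\epsilon r+\epsilon^2Q(r)$ lies in $T$ for all $\epsilon$. Hence $h$, $r$ and $Q(r)$ lie in $T$. In particular $U\subseteq T$, and the dimensions force equality. #

For a subspace $K$ let

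$$M(K):=\{\,(x+\Delta x(r),\ s+\Delta s(r)) \mid r\in K\,\}.$$

By Lemma 1, invariance means that the affine set $M(K)$ is also flat in the coordinates $Xs$. A related notion, flatness in both $x$ and $X^{-1}e$, is studied in [11].

**Theorem 1 (Lucky breakdown)** *Let $K$ be invariant at the strictly feasible pair $(x,s)$.*

*a) $M(K)$ contains $(x^w,s^w)$ for every $w\in K$ with $w>0$.*

*b) $M(K)$ contains a strictly complementary optimal pair. In particular, (5) has the optimal value $t=1$.*

*c) $K$ is invariant at every strictly feasible pair in $M(K)$, and it defines the same set $M(K)$ there. The corrector space is the same at all pairs $(x^{\theta h},s^{\theta h})$ with $\theta>0$.*

Thus a new factorization inside $M(K)$ does not lead out of $M(K)$, and the grade is constant along the central path.

**Proof:** a) Let $r(w)$ be the residual of the step to $(x^w,s^w)$. In the convex set $\{w\in K\mid w>0\}$, consider those $w$ with $r(w)\in K$. They form a relatively closed subset that contains $h$.

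This subset is also relatively open. Indeed, $F$ maps $K$ into $K$, and its derivative

$$DF(r(w))\,r'=S^w\Delta x(r')+X^w\Delta s(r')$$

is injective. By the inverse function theorem in $K$, each $w'\in K$ near $w$ equals $F(r')$ for some $r'\in K$ near $r(w)$. The corresponding pair is positive, so $r'=r(w')$. The claim follows by connectedness.

b) By a), the pair $(x',s')=(x^{\theta h},s^{\theta h})$ lies in $M(K)$. The equations $(x'-x)^T(s'-s)=0$ and $(x'-x^*)^T(s'-s^*)=0$ give

$$s^Tx'+x^Ts'=(1+\theta)\,e^Th,\qquad \sum_i h_i\Big(\frac{x_i^*}{x_i'}+\frac{s_i^*}{s_i'}\Big)=e^Th .$$

By the first identity there is a cluster point as $\theta\to0$. It lies in $M(K)$ and is optimal. By the second identity it is positive wherever $(x^*,s^*)$ is.

c) Let $(x',s')\in M(K)$ be strictly feasible. The steps from $(x',s')$ to the points of $M(K)$ have residuals, formed at $(x',s')$, that fill a subspace of dimension $\dim K$. The products after these steps lie in $K$. Lemma 1, applied at $(x',s')$, gives the first claim.

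Together with a), this shows that the corrector space at $(x^{\theta h},s^{\theta h})$ is contained in $\mathcal K$. Exchanging the two pairs gives equality. #

### 3.2 Comparison with the reduction by symmetry

For a partition of $\{1,\dots,n\}$, let $\mathcal S$ be the space of vectors that are constant on its blocks. The orthogonal projection $\Pi$ onto $\mathcal S$ averages over each block. We call the partition *admissible* if $\Pi$ maps each of the affine sets $x+N$ and $c+N^\perp$ into itself.

For a strictly feasible program, the orbits of permutation symmetries [1], the equitable partitions of [5] and the admissible Jordan subalgebras of [13] all give partitions of this kind. The reduced program has one variable per block.

**Proposition 1** *Let a partition be admissible. If the strictly feasible pair $(x,s)$ is central or lies in $\mathcal S\times\mathcal S$, then $\mathcal K\subseteq\mathcal S$ and $M(\mathcal K)\subseteq\mathcal S\times\mathcal S$. In particular, $d$ is at most the number of blocks.*

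**Proof:** Since $\Pi$ preserves $N$ and $N^\perp$, we have $\mathcal S=(N\cap\mathcal S)\oplus(N^\perp\cap\mathcal S)$.

First let $x,s\in\mathcal S$. The injective map $(\Delta x,\Delta s)\mapsto S\Delta x+X\Delta s$ sends $(N\cap\mathcal S)\times(N^\perp\cap\mathcal S)$ into $\mathcal S$, and hence onto $\mathcal S$. So $\mathcal S$ is invariant and $M(\mathcal S)\subseteq\mathcal S\times\mathcal S$.

In general this argument applies to the strictly feasible pair $(\Pi x,\Pi s)$. Since $e\in\mathcal S$, Theorem 1a) then shows that every central pair lies in $\mathcal S\times\mathcal S$. #

## 4. The Network Behind the Corrector Space

By a *network* $(G,\omega)$ we mean a connected acyclic directed graph $G$, with parallel arcs allowed, together with a flow $\omega$ of value one from a source to a sink that is positive on every arc. If arc $i$ leads from $u_i$ to $v_i$, we put

$$T(G,\omega):=\big\{\,\big(\omega_i(\pi_{u_i}-\pi_{v_i})\big)_i \ \big|\ \pi \text{ is a real function on the nodes}\,\big\}. \tag{6}$$

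The dimension of this space is the number of nodes minus one. A path with $n$ arcs gives $\mathbb R^n$. A path whose arcs are replaced by bundles of parallel arcs, with equal flows within each bundle, gives a space $\mathcal S$ as in Section 3.2.

Section 4.1 collects three algebraic lemmas. In Section 4.2 we state and prove that $\mathcal K$ always has the form (6), and Section 4.3 gives the converse.

### 4.1 Basic properties

Let $\mathcal K_{\mathbb C}$ be the complexification of $\mathcal K$. On $E:=\mathbb C\times\mathcal K_{\mathbb C}$ we homogenize (3):

$$\hat F(\tau,r):=\tau^2h+\tau r+Q(r)\in\mathcal K_{\mathbb C},\qquad z^0:=(1,0).$$

A real linear functional $\phi\ne0$ on $\mathcal K$ is called *split* if the quadratic form $\phi\circ\hat F$ has rank at most two. Equivalently, $\phi\circ\hat F$ is a product of two complex linear forms on $E$.

The functionals $\varepsilon_i(r)=r_i$ for $1\le i\le n$ and $\varepsilon_0(r)=e^Tr$ are positive at $h$. They are split, because

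$$\varepsilon_i\circ\hat F=(\tau x_i+\Delta x_i(r))(\tau s_i+\Delta s_i(r)),\qquad \varepsilon_0\circ\hat F=\tau\,(\tau e^Th+e^Tr). \tag{7}$$

The minimality of $\mathcal K$ is used in the following form. Codimensions refer to $E$ and $\mathcal K_{\mathbb C}$, respectively.

**Lemma 2** *Let $E'\subseteq E$ and $T\subseteq\mathcal K_{\mathbb C}$ be complex subspaces with*

$$z^0\in E',\qquad \hat F(E')\subseteq T,\qquad \operatorname{codim}E'\le\operatorname{codim}T .$$

*Then $T=\mathcal K_{\mathbb C}$.*

**Proof:** The space $U=\{r\mid(0,r)\in E'\}$ has dimension $\dim E'-1\ge\dim T$. For $r\in U$ we have $(1,r)\in E'$, so $F(U)\subseteq T$. By Lemma 1, $T$ is invariant. Then $T\cap\mathbb R^n$ is a real invariant subspace, and so it contains $\mathcal K$. #

**Lemma 3** *Let $\phi_1,\dots,\phi_p$ be split, with $\phi_i\circ\hat F=\alpha_i\beta_i$. If the $\phi_i$ span a space of dimension $k\ge2$, then the linear forms $\alpha_i,\beta_i$ span a space of dimension at least $k+1$.*

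**Proof:** Otherwise the common kernel $Z\subseteq E$ of these forms has codimension at most $k$. We have $z^0\notin Z$, because $\phi_1\circ\hat F$ contains the term $\tau\phi_1(r)$ and thus depends on $\tau$. Hence $E'=\mathbb Cz^0+Z$ has codimension at most $k-1$.

For $z\in Z$ the factorization gives $\phi_i(\hat F(\tau z^0+z))=\tau^2\phi_i(h)$. So $\hat F$ maps $E'$ into

$$T=\mathbb Ch+\bigcap_i\ker\phi_i .$$

This space has codimension at least $k-1\ge1$, which contradicts Lemma 2. #

Next we consider a family of real functionals whose relations form a space of dimension two. We discard the members that occur in no relation, and call the remaining ones $\phi_1,\dots,\phi_p$. The relations then have a basis of the form $(\kappa_i)$, $(\kappa_i\lambda_i)$ with all $\kappa_i\ne0$.

Let $\sigma_1,\dots,\sigma_\ell$ be the different values of the $\lambda_i$. The sets $\{i\mid\lambda_i=\sigma_k\}$ are the *classes* of the family, and

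$$\gamma_k:=\sum_{\lambda_i=\sigma_k}\kappa_i\phi_i$$

are the *class sums*. Two indices lie in different classes exactly when the two corresponding coordinates are linearly independent on the space of relations. The classes, and the class sums up to nonzero factors, do not depend on the basis. The relations of the $\gamma_k$ are generated by

$$\sum_k\gamma_k=0,\qquad\sum_k\sigma_k\gamma_k=0, \tag{8}$$

so the $\gamma_k$ span a space of dimension $\ell-2$.

The next lemma is the main step. It uses the classical linear algebra of subspaces lying on two quadrics, cf. [14].

**Lemma 4** *A family of split functionals with a two-dimensional space of relations has at most three classes. If it has three, then the class sums are split.*

**Proof:** We may assume $\ell\ge3$ and, since the case $p=3$ is trivial, $p\ge4$. Write $\phi_i\circ\hat F=\alpha_i\beta_i$, and let $L\subseteq\mathbb C^{2p}$ be the image of the map

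$$J:E\to\mathbb C^{2p},\qquad Jz=(\alpha_i(z),\beta_i(z))_{i=1}^p .$$

The $\phi_i$ span a space of dimension $p-2\ge2$. By Lemma 3, $\dim L\ge p-1$.

Equip $\mathbb C^{2p}$ with the nondegenerate symmetric bilinear form $\langle\cdot,\cdot\rangle$ whose quadratic form is $\sum_i\kappa_i\alpha_i\beta_i$. Let $\Lambda$ multiply the $i$-th pair of coordinates by $\lambda_i$. This map is self-adjoint. The two relations state that

$$L\subseteq L^\perp,\qquad \Lambda L\subseteq L^\perp .$$

Since $\dim L^\perp-\dim L\le2$, the space $L_1=\{v\in L\mid\Lambda v\in L\}$ has codimension at most two in $L$.

Let $\zeta\in\mathbb C$ differ from all $\sigma_k$. Then $(\zeta I-\Lambda)L_1$ is a subspace of $L$ of codimension at most two. Because $L\subseteq L^\perp$, it lies in the radical of the form $\langle(\zeta I-\Lambda)^{-1}v,v'\rangle$ on $L$. This form therefore has rank at most two on $L$. Now put

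$$\psi_\zeta:=\sum_{k=1}^{\ell}\gamma_k\prod_{l\ne k}(\zeta-\sigma_l).$$

Then

$$\psi_\zeta(\hat F(z))=\prod_{l}(\zeta-\sigma_l)\cdot\langle(\zeta I-\Lambda)^{-1}Jz,\ Jz\rangle .$$

Using continuity at the points $\sigma_k$, we obtain

$$\operatorname{rank}(\psi_\zeta\circ\hat F)\le2\qquad\text{for all }\zeta\in\mathbb C. \tag{9}$$

By (8), $\sum_k\gamma_k/(\zeta-\sigma_k)=O(|\zeta|^{-3})$ as $\zeta\to\infty$. Thus $\psi_\zeta$ is a polynomial in $\zeta$ of degree at most $\nu:=\ell-3$. Its value at $\sigma_k$ is a nonzero multiple of $\gamma_k$. If $\ell=3$, all $\gamma_k$ are therefore nonzero multiples of one nonzero functional, and (9) shows that they are split.

Suppose now that $\nu\ge1$. Let $\Psi$ assign to $w\in\mathcal K_{\mathbb C}$ the polynomial $\zeta\mapsto\psi_\zeta(w)$. The $\gamma_k$ span a space of dimension $\nu+1$, so $\Psi$ maps onto the polynomials of degree at most $\nu$. Moreover $F:\mathcal K_{\mathbb C}\to\mathcal K_{\mathbb C}$ is open near $0$, since $DF(0)=I$. Hence there are points $z^j\to z^0$ such that $\Psi\hat F(z^j)$ has degree $\nu$ and $\nu$ different roots.

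Fix $j$. For each of these roots $\zeta$, the form $\psi_\zeta\circ\hat F$ vanishes at $z^j$. By (9) it has a linear factor that vanishes at $z^j$. Choose a subspace $E_j\ni z^j$ of codimension $\nu$ on which these $\nu$ factors vanish. Then $\hat F$ maps $E_j$ into

$$T_j=\{\,w\in\mathcal K_{\mathbb C}\mid \Psi w\text{ vanishes at the }\nu\text{ roots}\,\},$$

and $T_j$ has codimension $\nu$.

Grassmannians are compact, so along a subsequence $E_j\to E'$ and $T_j\to T$. Both limits have codimension $\nu\ge1$, and they satisfy $z^0\in E'$ and $\hat F(E')\subseteq T$. This contradicts Lemma 2. #

### 4.2 The structure of the corrector space

We state the main result and its consequence for the subprogram before turning to the proofs. No nondegeneracy is assumed.

**Theorem 2** *Let $(x,s)$ be any strictly feasible pair of (1), and let $d$ be its grade. There is a network $(G,\omega)$ with $d+1$ nodes and with arcs $1,\dots,n$ such that*

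$$\mathcal K=T(G,\omega).$$

**Corollary 1** *At most $d(d+1)$ of the $2n$ linear functions $\Delta x_i(r)/x_i$ and $\Delta s_i(r)/s_i$ are different on $\mathcal K$. Thus, after scaling, the final subprogram of Algorithm 1 has at most $d(d+1)$ different sign constraints, regardless of $n$. If the affine scaling step $r=-h$ gives $q$ different values of these functions, then every invariant subspace has dimension at least $(\sqrt{4q+1}-1)/2$.*

The proof of Theorem 2 is divided into four parts.

**Proof of Theorem 2:**

1. **Facts about matroids**

   A minor of a finite family of vectors is obtained by choosing a linearly independent subfamily $C$ and considering some of the other members modulo the span of $C$. We use two classical results, see [12, Chapters 6 and 10].

   (i) By Tutte's theorem [17], a matroid is graphic if and only if it has none of the minors $U_{2,4}$, $F_7$, $F_7^*$, $M^*(K_5)$, $M^*(K_{3,3})$. The matroids $F_7$ and $F_7^*$ have no real representation.

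   (ii) A binary matroid has at most one real representation up to linear isomorphism and nonzero scaling of the vectors. In other words, two real representations have the same relations after scaling. This applies to graphic matroids and their duals.

   We exclude the three remaining minors in (i) for every finite family of split functionals. Note that each relation modulo $C$ extends uniquely to a relation of the family enlarged by $C$, since $C$ is independent.

2. **Exclusion of $U_{2,4}$**

   Suppose that, modulo an independent family $C$ of split functionals, four split functionals span a plane and are pairwise independent. Together with $C$ they have a two-dimensional space of relations.

   A relation that vanishes at two of the four indices is, modulo $C$, a relation of the other two members. Hence it is zero. So the four indices lie in four different classes, contrary to Lemma 4.

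3. **Exclusion of $M^*(K_5)$ and $M^*(K_{3,3})$**

   Let $\Gamma$ be the complete graph $K_5$ or the complete bipartite graph $K_{3,3}$. Suppose that split functionals represent $M^*(\Gamma)$ modulo an independent family $C$ of split functionals. By (ii) we may scale them and denote them by $f_{uv}=-f_{vu}$, so that their relations modulo $C$ are exactly

   $$\sum_{uv\text{ edge of }\Gamma}(\pi_u-\pi_v)f_{uv}\equiv0$$

   with arbitrary node values $\pi$.

   Divide the nodes of $\Gamma$ into three connected, pairwise adjacent sets $V_1,V_2,V_3$. The relations that involve only edges between different sets come from those $\pi$ that are constant on each set. They form a space of dimension two, on which the three differences of the constants are pairwise independent.

   Apply Lemma 4 to these edges together with $C$. The edges from $V_1$ to $V_2$ lie in one class, whose other members belong to $C$. Hence there is a split functional congruent modulo $C$ to

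   $$f(V_1,V_2):=\sum_{uv\text{ edge},\ u\in V_1,\ v\in V_2}f_{uv}.$$

   For $K_5$ take $V_1=\{1\}$ and, in turn, $V_2=\{2,3\},\{2,4\},\{3,4\}$. We obtain split functionals congruent to $f_{12}+f_{13}$, $f_{12}+f_{14}$ and $f_{13}+f_{14}$. The functionals $f_{12},f_{13},f_{14}$ are independent modulo $C$, as their edges contain no cut. Add the first new functional to $C$. Modulo the enlarged family we then have four split functionals congruent to

   $$f_{12},\qquad f_{14},\qquad f_{14}+f_{12},\qquad f_{14}-f_{12}.$$

   This contradicts Part 2.

   For $K_{3,3}$ with sides $\{1,2,3\}$ and $\{4,5,6\}$, take $V_1=\{1,4\}$ and $V_2=\{2,5\}$ or $\{2,6\}$. We obtain split functionals congruent to $f_{15}+f_{42}$ and $f_{16}+f_{42}$. The functionals $f_{14},f_{15},f_{42}$ are independent modulo $C$, and $f_{14}+f_{15}+f_{16}\equiv0$. After adding $f_{14}$ to $C$ we have four split functionals congruent to

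   $$f_{15},\qquad f_{42},\qquad f_{42}+f_{15},\qquad f_{42}-f_{15}.$$

   Again this contradicts Part 2.

4. **Construction of the flow**

   By (7) and Parts 1–3, the matroid of $\varepsilon_0,\varepsilon_1,\dots,\varepsilon_n$ is graphic. It has rank $d$, so it belongs to a connected graph with $d+1$ nodes and edges $u_iv_i$, $0\le i\le n$. By (ii) there are numbers $\omega_i\ne0$ and a linear bijection between $\mathcal K$ and the node functions $\pi$ modulo constants such that

   $$\varepsilon_i(r)=\omega_i(\pi_{u_i}-\pi_{v_i}),\qquad 0\le i\le n .$$

   Let $\pi^0$ correspond to $h$. Since $\varepsilon_i(h)>0$, we can orient every edge so that $\pi^0_{u_i}>\pi^0_{v_i}$. The graph is then acyclic, and all $\omega_i$ are positive. Scaling the potentials, we may assume $\omega_0=1$.

   The identity $\varepsilon_1+\dots+\varepsilon_n=\varepsilon_0$ now reads

   $$\sum_{i=1}^n\omega_i(\pi_{u_i}-\pi_{v_i})=\pi_{u_0}-\pi_{v_0}\qquad\text{for all }\pi. \tag{10}$$

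   This says that $\omega$ is a flow of value one from $u_0$ to $v_0$ on the arcs $1,\dots,n$. These arcs connect all nodes, because $\varepsilon_1,\dots,\varepsilon_n$ have rank $d$. They form the required network. #

In a graph, passing to the class sum in Lemma 4 amounts to joining two nodes that are linked by three internally disjoint paths. Closure under this operation was studied by Jamison and Mulder [6], and for binary matroids by Mizell and Oxley. Their results are not used in Part 3.

**Proof of Corollary 1:** If the arcs $i$ and $j$ join the same nodes, then $w_i/h_i=w_j/h_j$ for all $w\in\mathcal K$. For $w=F(r)$ with $r\in\mathcal K$ this gives

$$\Big(1+\frac{\Delta x_i(r)}{x_i}\Big)\Big(1+\frac{\Delta s_i(r)}{s_i}\Big)=\Big(1+\frac{\Delta x_j(r)}{x_j}\Big)\Big(1+\frac{\Delta s_j(r)}{s_j}\Big).$$

All four factors equal one at $r=0$. By unique factorization of polynomials, the two pairs of factors agree up to order. There are $d(d+1)/2$ pairs of nodes, which proves the first claim. In particular $q\le d(d+1)$, and every invariant subspace has dimension at least $d$. #

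### 4.3 Programs with a prescribed network

We now show that all networks are needed in Theorem 2 and that Corollary 1 is sharp. To double a network, we replace each arc by two parallel arcs that carry half its flow. A rescaling of the variables replaces $x,s$ by $D^{-1}x,Ds$ for a positive diagonal matrix $D$. It leaves $Q$, $h$ and $\mathcal K$ unchanged.

**Theorem 3**

*a) For every network with $p$ arcs there are a program (1) with $2p$ variables and a strictly feasible pair whose corrector space is the space (6) of the doubled network.*

*b) For all $d\ge2$ and $k\ge1$ there is a program (1) with $n=kd(d+1)$ variables and a central pair of grade $d$ for which $q=d(d+1)$ in Corollary 1. The only admissible partition of this program is the one into singletons, even after any rescaling of the variables.*

**Proof:** a) Number the nodes $0,\dots,d$ in topological order. Since the flow is positive, $0$ is the source and $d$ is the sink. Choose numbers $1=\xi_0>\xi_1>\dots>\xi_d=-1$. For $\eta\in\mathbb R^{d+1}$ define

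$$g_i^\pm(\eta)=\sqrt{\omega_i}\,(\eta_{u_i}\pm\eta_{v_i}),\qquad \tilde x(\eta)=\begin{bmatrix}g^-(\eta)\\ g^+(\eta)\end{bmatrix},\qquad \tilde s(\eta)=\begin{bmatrix}g^+(\eta)\\ g^-(\eta)\end{bmatrix}.$$

The linear maps $\tilde x$ and $\tilde s$ are injective. Let $H=\{\eta\mid\eta_0+\eta_d=2\}$ and $H_0=\{\delta\mid\delta_0+\delta_d=0\}$. For $\delta,\delta'\in H_0$, flow conservation in the form (10) gives

$$\tilde x(\delta)^T\tilde s(\delta')=2\sum_i\omega_i(\delta_{u_i}\delta'_{u_i}-\delta_{v_i}\delta'_{v_i})=2(\delta_0\delta_0'-\delta_d\delta_d')=0 .$$

So $N_0=\tilde x(H_0)$ and $R_0=\tilde s(H_0)$ are orthogonal. Choose any subspace $N$ with

$$N_0\subseteq N\subseteq R_0^\perp \tag{11}$$

and a matrix $A$ of full row rank with null space $N$. Put $b=A\tilde x(\eta)$ and $c=\tilde s(\eta)$ for one $\eta\in H$. Then every pair in the $d$-dimensional affine set

$$\tilde M=\{\,(\tilde x(\eta),\tilde s(\eta))\mid\eta\in H\,\}$$

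satisfies the equations in (1). Its products are the numbers $\omega_i(\eta_{u_i}^2-\eta_{v_i}^2)$, each taken twice. They form a vector in the space $T$ of the doubled network, and $\dim T=d$.

Now consider the curve

$$\eta_u(\theta)=\sqrt{1+2\theta\xi_u+\theta^2},\qquad 0<\theta<1. \tag{12}$$

It lies in $H$, since $\eta_0=1+\theta$ and $\eta_d=1-\theta$. It gives strictly feasible pairs with the products

$$2\theta\,\omega_i(\xi_{u_i}-\xi_{v_i}). \tag{13}$$

Let $(x,s)$ be the pair for some $\theta_0\in(0,1)$. By Lemma 1, $T$ is invariant at $(x,s)$, so $\mathcal K\subseteq T$. By (13) and Theorem 1a), $M(\mathcal K)$ contains the pairs for all $\theta\in(0,1)$.

The $d+1$ functions (12) are linearly independent. Indeed, they extend analytically to the unit disc. For $0<u<d$, the derivative of $\eta_u$ is unbounded near the two points of the unit circle with real part $-\xi_u$, while all other derivatives are bounded there. So a relation can involve only $1+\theta$ and $1-\theta$, and it is zero.

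The affine hull of the curve is therefore $H$. Hence $M(\mathcal K)\supseteq\tilde M$, and $\mathcal K=T$.

b) Join each pair of nodes $u<v$ by $k$ parallel arcs. Let the $\xi_u$ maximize $\prod_{u<v}(\xi_u-\xi_v)$ subject to $1=\xi_0>\dots>\xi_d=-1$. These are the equilibrium points of Stieltjes. They satisfy

$$\sum_{v\ne u}\frac1{\xi_u-\xi_v}=0\qquad\text{for }0<u<d .$$

So a suitable multiple of $1/(\xi_{u_i}-\xi_{v_i})$ is a positive flow $\omega_i$ of value one. With this flow all products (13) are equal, and the construction in a) gives a central pair of grade $d$.

The affine scaling step is $-\theta_0$ times the derivative of the curve of pairs. Its relative components are thus $-\theta_0$ times the logarithmic derivatives of the $d(d+1)$ functions $\eta_u\pm\eta_v$, $u<v$. These functions are positive, analytic and pairwise not proportional. For $\theta_0$ outside a discrete set we get $d(d+1)$ different values, and all of them occur in $X^{-1}\Delta x(-h)$. Fix such a $\theta_0$.

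It remains to choose $N$. Rescale the variables so that $x=s$. This vector is then a multiple of $e$. We keep the names $N_0,R_0$ for the rescaled spaces and put $Z=(N_0\oplus R_0)^\perp$, so that $\dim Z=n-2d>0$.

As $\Pi$ runs through the projections of all partitions, the spaces $Z\cap\ker\Pi$ and $Z\cap\operatorname{range}\Pi$ form a finite collection. Choose $v\in Z\setminus\{0\}$ outside all of those that are proper subspaces of $Z$. Then $N=N_0+\mathbb Rv$ satisfies (11).

Let a partition be admissible. By Proposition 1, $\mathcal S$ contains $N_0$ and $R_0$, so $\Pi Z\subseteq Z$. Hence $\Pi v\in N\cap Z=\mathbb Rv$, and $\Pi v$ equals $0$ or $v$. By the choice of $v$, either $\Pi$ vanishes on $Z$ or it is the identity on $Z$.

In the first case the partition has $2d$ blocks. This is impossible, since $\Delta x(-h)\in\mathcal S$ has $d(d+1)>2d$ different entries. In the second case $\Pi=I$.

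Finally, suppose that a partition is admissible after a rescaling by $D$. By Proposition 1, $D^{-1}x$ is constant on its blocks, and hence so is the diagonal of $D$. Then $D$ commutes with $\Pi$, and the partition was admissible before the rescaling. #

For $d=2$ we obtain programs with $6k$ variables in which the methods of Section 3.2 merge no variables. From any central pair, the predictor, one Mehrotra corrector and the two-dimensional subprogram (5) solve them exactly.

### 4.4 Concluding Remarks

Under the assumptions of Section 2, the analogy with GMRES extends to the end of the process. Breakdown occurs after a number $d$ of back solves that does not depend on the choices made. It leaves an exact subprogram whose size, after removing duplicates, is bounded in terms of $d$ alone. The bound of Corollary 1 concerns this breakdown. It does not exclude that (5) reaches $t=1$ earlier.

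If $(x,s)$ is not central and $\mu>0$, one may start Algorithm 1 from the span of $h$ and $e$. The final space is again invariant, so Theorem 1 and the lower bound in Corollary 1 apply. It need not have the form (6), however. For $A=I$ we have $Q=0$, and the final space is the span of $h$ and $e$. If $h$ has four different entries, this plane belongs to no network with three nodes.

We have not treated infeasible starting points or rounding errors, and we do not claim that early breakdown is frequent in applications. It remains open whether a subspace that is nearly invariant under the corrector can be described in a similar way.
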